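\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\BMO}{\mathcal{BMO}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill$\Box$\medskip}

\begin{document}

\title{Mean-variance portfolio selection with non-linear wealth dynamics:\\
a short proof by projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. This paper gives a short, self-contained proof of the
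theorem of Ji, Jin and Shi on mean-variance portfolio selection when long and
short positions have different expected returns. The hypotheses are theirs: a
Brownian market, a bounded deterministic interest rate, bounded random
coefficients, uniformly non-degenerate volatility, long rates not exceeding
short rates, and feasibility. The efficient strategy is first obtained by
projecting the constant $1$ onto a convex cone in $L^2$. The stochastic Riccati
equation is then solved by the quotient of two processes which the projection
provides. This yields the feedback and dual formulas for the strategy, the
efficient frontier and the variance-optimal martingale measure. No existence or
comparison theorem for backward equations is used, and the second Riccati
equation, Tanaka's formula and the Lagrange multiplier are not needed.

\textbf{Key words}. mean-variance portfolio selection; non-linear wealth
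dynamics; projection; Riccati equation; variance-optimal martingale measure

\textbf{Mathematics Subject Classification (2020)} 60H10 93E20 91G10

\section{Introduction}

In Markowitz's problem \cite{Ma}, an investor fixes the mean of the terminal
wealth and makes its variance as small as possible. In continuous time it is
usually treated as a linear quadratic control problem; see Zhou and Li \cite{ZL}
and, for random coefficients and cone constraints, Hu and Zhou \cite{HZ}. Ji,
Jin and Shi \cite{JJS} allow the drift of the wealth to be concave and piecewise
linear in the portfolio, which covers costly short sales, price pressure and
taxes. Their main result, the last theorem of \cite[Section 6]{JJS}, expresses
the efficient strategy and the efficient frontier through a stochastic Riccati
equation.

The proof in \cite{JJS} starts from two Riccati equations, which are solved by
the theory of quadratic backward stochastic differential equations (BSDEs).
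Tanaka's formula gives a candidate portfolio for each Lagrange multiplier, the
candidate is shown to be admissible, and the multiplier is optimized. Since the
feasible set is not known to be convex, a convex duality argument is then needed
to check that the candidate has the prescribed mean. The shortest route that we
can assemble from the literature replaces the multiplier by the scaling argument
in Czichowsky and Schweizer \cite[Lemma 2.1]{CS}, which needs no convexity. That
route still uses the quadratic BSDE theorem, the verification and the
admissibility proof, and it does not by itself give the dual formula for the
strategy. Later work on cone constraints, such as \cite{HSX,HSWZ}, also rests on
quadratic BSDEs.

In this paper we find the optimal portfolio first and read the Riccati solution
off it. The attainable gains need not form a convex set, but the claims
dominated by them form a convex cone. Stopping the gains when they reach $1$
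shows that the two sets have the same distance from the constant $1$. The
parallelogram law therefore gives a best approximation, which is admissible by
construction, and a multiple of it solves the mean-variance problem. If $Y$
denotes $1$ minus the optimal gains process, then the Riccati solution is, up to
discounting,
\[
P_t=\frac{\E[Y_T\mid\mathcal F_t]}{Y_t}.
\]
Under the hypotheses of \cite{JJS}, which are Assumptions \ref{a1} and \ref{a2}
and condition \eqref{feas} below, we obtain the whole of their main theorem,
together with the existence and uniqueness of the Riccati solution that it
presupposes (Theorem \ref{main}). The tools are It\^o's formula, basic
martingale theory and the Brownian martingale representation theorem.

Several ingredients are known in linear markets, although we prove each one
where it is used. The scaling argument is that of Sun and Wang \cite{SW} and
\cite{CS}. Stopping a continuous process at the target appears in Delbaen and
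Schachermayer \cite{DS} and Strub and Li \cite{SL}, and our proof that $Y>0$
adapts the Cauchy--Schwarz argument of \cite{DS}. Riccati solutions are built as
quotients of adjoint and state processes by Tang \cite{Ta} and by Sun, Xiong and
Yong \cite{SXY}. Our $P$ is the analogue of the opportunity process of
\v{C}ern\'y and Kallsen \cite{CK}; see also \cite[Lemma 4.3]{HSX}. Lemma
\ref{energy} is the usual a priori estimate for Lipschitz BSDEs \cite{EPQ}. Our
contribution is to show that the projection survives the non-linear drift, and
that this one projection gives every part of the theorem.

Section 2 sets up the problem and outlines the argument. Section 3 carries out
the projection and solves the mean-variance problem. Section 4 solves the
Riccati equation. The main theorem is stated and proved in Section 5, and
Section 6 contains concluding remarks.

\section{Formulation of the problem}

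Fix $T>0$, and let $\{\mathcal F_t\}$ be the augmented filtration of an
$n$-dimensional Brownian motion $W$. All martingales are taken continuous. We
write $\E_t=\E[\,\cdot\mid\mathcal F_t]$, and $\|\cdot\|$ is the norm of
$L^2=L^2(\Omega,\mathcal F_T,\mathbb P)$. The admissible portfolios form the
Hilbert space $\A$ of predictable $\R^m$-valued processes $\pi$ with
$\E\int_0^T|\pi_t|^2dt<\infty$, where $m\le n$. A prime denotes transposition,
and time indices are often omitted.

The wealth $X=X^\pi$ of $\pi\in\A$ is given by
\begin{equation}\label{wealth}
dX_t=\big(r_tX_t+b_t(\pi_t)\big)dt+\pi_t'\sigma_tdW_t,\qquad X_0=x\in\R,
\end{equation}
where $b_t(q)=(q^+)'\underline\mu_t-(q^-)'\bar\mu_t$ for $q\in\R^m$. Positive
parts, negative parts and inequalities of vectors are taken componentwise.

\begin{assumption}\label{a1}
The interest rate $r$ is deterministic, measurable and bounded.
\end{assumption}

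\begin{assumption}\label{a2}
The $\R^m$-valued processes $\underline\mu\le\bar\mu$ and the
$\R^{m\times n}$-valued process $\sigma$ are predictable and bounded, and
$\sigma\sigma'\ge\varepsilon I_m$ for a constant $\varepsilon>0$.
\end{assumption}

Put $\rho_t=e^{\int_t^Tr_sds}$. For $K\ge\rho_0x$, the mean-variance problem is
\begin{equation}\label{MV}
\text{minimize }\Var(X_T^\pi)\quad\text{over }\pi\in\A
\text{ with }\E X_T^\pi=K.
\end{equation}
A minimizer is an efficient strategy, and the minimal variance as a function of
$K$ is the efficient frontier. As in \cite{JJS}, we impose the feasibility
condition
\begin{equation}\label{feas}
\sum_{i=1}^m\E\int_0^T\big[(\underline\mu^i_t)^++(\bar\mu^i_t)^-\big]dt>0.
\end{equation}
If it fails, then $b\le0$ and no mean above $\rho_0x$ can be reached.
Assumptions \ref{a1} and \ref{a2} and condition \eqref{feas} are in force
throughout.

Let $B_t=\{v\in\R^m:\underline\mu_t\le v\le\bar\mu_t\}$. Then
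$b_t(q)=\min_{v\in B_t}q'v$. Thus $b_t$ is concave and positively homogeneous,
and there is a constant $L$ with
$|b_t(q)-b_t(\tilde q)|\le L|\sigma_t'(q-\tilde q)|$. Define the gains process
\[
G_t(\pi)=\int_0^tb_s(\pi_s)ds+\int_0^t\pi_s'\sigma_sdW_s,\qquad\pi\in\A.
\]
The map $G_T:\A\to L^2$ is continuous, and $\sup_t|G_t(\pi)|\in L^2$ by Doob's
inequality. By homogeneity,
\begin{equation}\label{disc}
\rho_tX^\pi_t=\rho_0x+G_t(\rho\pi).
\end{equation}
Everything will be deduced from one auxiliary problem,
\begin{equation}\label{aux}
p=\inf_{\pi\in\A}\|1-G_T(\pi)\|^2,
\end{equation}
in three steps.
\begin{itemize}
\item Step 1: Solve \eqref{aux}, and scale the minimizer to solve \eqref{MV}.
\item Step 2: Build the Riccati solution from this minimizer.
\item Step 3: Rewrite the result of Step 1 in terms of the Riccati solution.
\end{itemize}

We shall repeatedly use the following fact. Let $U$ be an It\^o process with
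$\E\sup_t|U_t|<\infty$, whose drift $a$ is either non-negative or
$dt\otimes d\mathbb P$-integrable. Then, for each stopping time $\tau\le T$,
\begin{equation}\label{drift}
\E_\tau U_T=U_\tau+\E_\tau\int_\tau^Ta_sds.
\end{equation}
To see this, localize the stochastic integral and pass to the limit by dominated
or monotone convergence.

\section{Solution to the problems \eqref{aux} and \eqref{MV}}

We first check that terminal gains control the portfolio. Set $c=e^{-2L^2T}$.

\begin{lemma}\label{energy}
Let $y\in\R$, $\pi,\tilde\pi\in\A$, $U=y+G(\pi)-G(\tilde\pi)$ and
$w=\sigma'(\pi-\tilde\pi)$. Then
\[
\E_tU_T^2\ge c\Big(U_t^2+\frac12\,\E_t\int_t^T|w_s|^2ds\Big),\qquad t\in[0,T].
\]
\end{lemma}

\pf The drift of $e^{2L^2t}U_t^2$ is at least
$e^{2L^2t}(2L^2U_t^2-2L|U_t||w_t|+|w_t|^2)\ge\frac12|w_t|^2$. Apply
\eqref{drift}. \eof

\begin{theorem}\label{proj}
The problem \eqref{aux} has a minimizer $\phi\in\A$. The process $Y=1-G(\phi)$
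satisfies
\begin{equation}\label{foc}
\E[Y_TG_T(\pi)]\le0\quad\text{for all }\pi\in\A,\qquad \E[Y_TG_T(\phi)]=0,
\end{equation}
and $\E Y_T=\E Y_T^2=p<1$.
\end{theorem}

\pf Since $b_t$ is concave and positively homogeneous,
\[
\mathcal C=\{\xi\in L^2:\ \xi\le G_T(\pi)\text{ for some }\pi\in\A\}
\]
is a convex cone. Given $\xi\le G_T(\pi)$, let
$\tau=\inf\{t:G_t(\pi)=1\}\wedge T$. By continuity of paths,
$G_T(\pi\mathbf 1_{[0,\tau]})=G_\tau(\pi)$ either equals $1$ or equals
$G_T(\pi)\in[\xi,1)$. In both cases it is at least as close to $1$ as $\xi$ is.
Hence
\begin{equation}\label{key}
\|1-\xi\|^2\ge p\qquad\text{for all }\xi\in\mathcal C.
\end{equation}

Let $(\pi^k)$ be a minimizing sequence for \eqref{aux}, and put
$\xi_k=G_T(\pi^k)$. The parallelogram law and \eqref{key}, applied to
$(\xi_k+\xi_l)/2\in\mathcal C$, give
\[
\|\xi_k-\xi_l\|^2\le2\|1-\xi_k\|^2+2\|1-\xi_l\|^2-4p\longrightarrow0 .
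\]
By Lemma \ref{energy} with $y=t=0$, the sequence $(\pi^k)$ is Cauchy in $\A$.
Its limit $\phi$ is a minimizer.

The cone $\mathcal C$ contains $G_T(\phi)+sG_T(\pi)$ for $s\ge0$, and also for
$s\ge-1$ when $\pi=\phi$. For these $s$, \eqref{key} reads
$\|Y_T-sG_T(\pi)\|^2\ge\|Y_T\|^2$. Differentiating at $s=0$ gives \eqref{foc}.
The equality in \eqref{foc} says that $\E Y_T=\E Y_T^2=p$.

Finally, take
$\pi^i=\mathbf 1_{\{\underline\mu^i>0\}}-\mathbf 1_{\{\bar\mu^i<0\}}$ for
$i=1,\dots,m$. Then $\E G_T(\pi)$ is the positive number in \eqref{feas}, so
$p\le\|1-sG_T(\pi)\|^2<1$ for small $s>0$. \eof

\begin{corollary}\label{sol}
Let $K\ge\rho_0x$, $\gamma=(K-\rho_0x)/(1-p)$ and $\hat d=\rho_0x+\gamma$. Then
$\pi^*=\gamma\phi/\rho$ is the unique efficient strategy, and also the unique
minimizer of $\E(X_T^\pi-\hat d)^2$ over $\A$. Its wealth $X^*$ satisfies
\begin{equation}\label{Xstar}
\rho_tX^*_t=\hat d-\gamma Y_t,\qquad\Var(X_T^*)=\frac{p}{1-p}(K-\rho_0x)^2.
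\end{equation}
\end{corollary}

\pf Since $\gamma\ge0$, the first formula follows from \eqref{disc}. Hence
$\E X_T^*=\hat d-\gamma p=K$ and $\Var(X_T^*)=\gamma^2(p-p^2)$, which is the
second formula. For any $\pi\in\A$, \eqref{disc} and \eqref{foc} give
\[
\E\big[(X_T^*-\hat d)(X_T^\pi-X_T^*)\big]
=-\gamma\,\E\big[Y_T\big(G_T(\rho\pi)-\gamma G_T(\phi)\big)\big]\ge0 .
\]
Therefore
\[
\|X_T^\pi-\hat d\|^2\ge\|X_T^*-\hat d\|^2+\|X_T^\pi-X_T^*\|^2,
\]
and by Lemma \ref{energy} the last term vanishes only for $\pi=\pi^*$. It
remains to note that $\Var(X_T^\pi)=\|X_T^\pi-\hat d\|^2-(K-\hat d)^2$ whenever
$\E X_T^\pi=K$. \eof

\section{Solution to the Riccati equation}

For $P>0$, $\Lambda\in\R^n$ and $q\in\R^m$, set
\[
H_t^*(q,P,\Lambda)=P|\sigma_t'q|^2-2\big(Pb_t(q)+q'\sigma_t\Lambda\big).
\]
This function is strictly convex and coercive in $q$. Denote its minimum by
$H_t(P,\Lambda)$ and its minimizer by $\pi_{2,t}(P,\Lambda)$. The Riccati
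equation is
\begin{equation}\label{Ric}
dP_{2,t}=-\big[2r_tP_{2,t}+H_t(P_{2,t},\Lambda_{2,t})\big]dt
+\Lambda_{2,t}'dW_t,\qquad P_{2,T}=1.
\end{equation}
The index $2$ is kept only to match the notation of \cite{JJS}. Let $\BMO$ be
the set of predictable $\R^n$-valued processes $\Lambda$ for which
$\E_\tau\int_\tau^T|\Lambda_s|^2ds$ is bounded, uniformly over stopping times
$\tau\le T$. We use the class of solutions in which \cite{JJS} proves existence
and uniqueness.

\begin{definition}\label{def}
A solution of \eqref{Ric} is a pair $(P_2,\Lambda_2)$ satisfying the equation,
such that $P_2$ is adapted and lies between two positive constants, and
$\Lambda_2\in\BMO$.
\end{definition}

We begin with a completion of squares at a fixed $(t,\omega)$. Write
$S=\sigma'(\sigma\sigma')^{-1}$.

\begin{lemma}\label{square}
Let $P>0$, $\Lambda\in\R^n$, $v\in B$ and
$u=(\sigma\sigma')^{-1}(v+\sigma\Lambda/P)$. Then
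$v=\argmin_{w\in B}|Sw+\Lambda/P|^2$ if and only if $b(u)=u'v$. In that case
\[
\pi_2(P,\Lambda)=u,\qquad H(P,\Lambda)=-P|\sigma'u|^2.
\]
\end{lemma}

\pf The strictly convex function $w\mapsto|Sw+\Lambda/P|^2$ has gradient $2u$ at
$v$. So $v$ is its minimizer on $B$ exactly when $u'w\ge u'v$ for all $w\in B$,
that is, when $b(u)=u'v$. Moreover,
\[
H^*(q,P,\Lambda)/P=|\sigma'(q-u)|^2+2\big(q'v-b(q)\big)-|\sigma'u|^2 .
\]
The first two terms are non-negative, and both vanish at $q=u$ if $b(u)=u'v$.
\eof

Now let $\phi$ and $Y$ be as in Theorem \ref{proj}. By martingale
representation,
\[
M_t:=\E_tY_T=p+\int_0^t\psi_s'dW_s
\]
for a predictable $\psi$ with $\E\int_0^T|\psi_t|^2dt<\infty$. Also
$\sup_t|M_t|\in L^2$. Put $h_t(q)=M_tb_t(q)+q'\sigma_t\psi_t$.

\begin{lemma}\label{pos}
(i) For almost every $(t,\omega)$, we have $h_t(q)\le0$ for all $q\in\R^m$, and
$h_t(\phi_t)=0$.

(ii) $M_tY_t=\E_tY_T^2$ for all $t$.

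(iii) Almost surely, $Y_t>0$ and $c\le M_t/Y_t\le1$ for all $t$.
\end{lemma}

\pf (i) For $\pi\in\A$, the product $MG(\pi)$ has the integrable drift
$h_t(\pi_t)$. By \eqref{drift} and \eqref{foc},
\[
\E\int_0^Th_t(\pi_t)dt=\E[Y_TG_T(\pi)]\le0,
\]
with equality for $\pi=\phi$. Taking $\pi_t=q\mathbf 1_{\{h_t(q)>0\}}$ gives
$h_t(q)\le0$ almost everywhere for all rational $q$, hence for all $q$ by
continuity. The case of equality then forces $h_t(\phi_t)=0$.

(ii) By (i), $MY=M-MG(\phi)$ has zero drift. Apply \eqref{drift}.

(iii) Consider the continuous martingale
$Q_t=\mathbb P(Y_T\ne0\mid\mathcal F_t)$, and fix $t$. In view of (ii), Lemma
\ref{energy} and the Cauchy--Schwarz inequality give, respectively,
\[
cY_t^2\le M_tY_t,\qquad M_t^2\le Q_t\,M_tY_t .
\]
Hence
\begin{equation}\label{gap}
c\le M_t/Y_t\le Q_t\le1\qquad\text{on }\{Y_t\ne0\}.
\end{equation}
On $\{Y_t=0\}$, (ii) gives $\E_tY_T^2=0$, so $Q_t=0$. Thus the continuous
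process $Q$ never enters $(0,c)$. As $Y_0=1$, it starts in $[c,1]$, and so it
stays there. In particular $Q_T>0$, that is, $Y_T\ne0$ almost surely. The
martingale $MY$ therefore has a strictly positive terminal value, so its paths
never vanish. It follows that $Y>0$ on $[0,T]$, and \eqref{gap} holds for all
$t$ by continuity. \eof

We may now define
\begin{equation}\label{defs}
P=\frac MY,\qquad u=\frac\phi Y,\qquad\eta=-\frac\psi M,\qquad
\Lambda=P(\sigma'u-\eta),\qquad\hat v=\sigma\eta .
\end{equation}
The paths of $u$ and $\eta$ are square integrable, because $Y$ and $M$ are
continuous and strictly positive. In this notation,
\begin{equation}\label{dyn}
dY=-Y\big(b(u)dt+u'\sigma dW\big),\qquad dM=-M\eta'dW,
\end{equation}
and Lemma \ref{pos}(i) becomes
\begin{equation}\label{slack}
b(q)\le q'\hat v\quad\text{for all }q\in\R^m,\qquad b(u)=u'\hat v .
\end{equation}

\begin{theorem}\label{riccati}
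The pair $(P_2,\Lambda_2)=(\rho^2P,\rho^2\Lambda)$ is the unique solution of
\eqref{Ric}. Moreover,
\begin{equation}\label{ident}
\hat v=\argmin_{v\in B}\Big|Sv+\frac{\Lambda_2}{P_2}\Big|^2,\qquad
u=\pi_2(P_2,\Lambda_2)
=(\sigma\sigma')^{-1}\Big(\hat v+\frac{\sigma\Lambda_2}{P_2}\Big).
\end{equation}
\end{theorem}

\pf The function $H$ is positively homogeneous in $(P,\Lambda)$, so
multiplication by $\rho^2$ is a bijection from the solutions for $r=0$ onto the
solutions for the given $r$. It does not affect \eqref{ident}. We may therefore
take $r=0$.

\emph{Existence.} Choosing for $q$ in \eqref{slack} the coordinate vectors and
their negatives shows that $\hat v\in B$. By \eqref{defs},
$u=(\sigma\sigma')^{-1}(\hat v+\sigma\Lambda/P)$. Lemma \ref{square} thus gives
\eqref{ident} and $H(P,\Lambda)=-P|\sigma'u|^2$. By It\^o's formula,
\eqref{dyn} and \eqref{slack},
\[
dP=P\big(|\sigma'u|^2+b(u)-u'\hat v\big)dt+\Lambda'dW
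=-H(P,\Lambda)dt+\Lambda'dW .
\]
Clearly $P_T=1$, and $c\le P\le1$ by Lemma \ref{pos}. The drift of $P^2$ is at
least $|\Lambda|^2$, so \eqref{drift} gives
$\E_\tau\int_\tau^T|\Lambda_s|^2ds\le1$. Hence $\Lambda\in\BMO$.

\emph{Uniqueness.} Let $(\bar P,\bar\Lambda)$ be any solution. By \eqref{dyn},
the drifts of $\bar PY^2$ and $M^2/\bar P$ are
\[
Y^2\big[H^*(u,\bar P,\bar\Lambda)-H(\bar P,\bar\Lambda)\big]
\qquad\text{and}\qquad
\frac{M^2}{\bar P}\bigg[\Big|\eta+\frac{\bar\Lambda}{\bar P}\Big|^2
+\frac{H(\bar P,\bar\Lambda)}{\bar P}\bigg].
\]
The first is non-negative by the definition of $H$. So is the second, since
\eqref{slack} gives, for every $q$,
\[
H^*(q,\bar P,\bar\Lambda)/\bar P
\ge|\sigma'q|^2-2q'\sigma(\eta+\bar\Lambda/\bar P)
\ge-|\eta+\bar\Lambda/\bar P|^2 .
\]
Both processes have integrable suprema and terminal value $Y_T^2$. By
\eqref{drift} and Lemma \ref{pos}(ii), we get $\bar PY^2\le MY$ and
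$M^2/\bar P\le MY$. These inequalities say that $\bar P\le P\le\bar P$.
Comparing martingale parts gives $\bar\Lambda=\Lambda$. \eof

\section{Efficient strategy and efficient frontier}

The dual formula of \cite{JJS} is written in terms of the logarithmic form of
\eqref{Ric}, namely
\begin{equation}\label{log}
\begin{gathered}
d\tilde Y_t=-g_t(\tilde Z_t)dt+\tilde Z_t'dW_t,\qquad\tilde Y_T=0,\\
g(z)=\min_{v\in B}|Sv-z|^2-z'(I_n-S\sigma)z-\tfrac12|z|^2-2r,
\end{gathered}
\end{equation}
with $\tilde Y$ bounded and $\tilde Z\in\BMO$. To see that the two equations are
equivalent, note that $S\sigma$ is the orthogonal projection onto the range of
$\sigma'$. Hence $|Sv-z|^2=|S(v-\sigma z)|^2+z'(I_n-S\sigma)z$, and Lemma
\ref{square} with $(P,\Lambda)=(1,-z)$ gives
$g(z)=-H(1,-z)-\frac12|z|^2-2r$. By It\^o's formula,
\begin{equation}\label{trans}
(\tilde Y,\tilde Z)=(-\ln P_2,\,-\Lambda_2/P_2)
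\end{equation}
is then a bijection between the solutions of \eqref{Ric} and those of
\eqref{log}.

We can now state the theorem of Ji, Jin and Shi.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{a1} and \ref{a2} and condition \eqref{feas} hold,
and let $K\ge\rho_0x$, where $\rho_t=e^{\int_t^Tr_sds}$. Then \eqref{Ric} has a
unique solution $(P_2,\Lambda_2)$ in the sense of Definition \ref{def}, and
$P_{2,0}<\rho_0^2$. Put
\[
\hat d=\frac{K-xP_{2,0}\rho_0^{-1}}{1-P_{2,0}\rho_0^{-2}} .
\]

(i) The problem \eqref{MV} has a unique efficient strategy $\pi^*$. In terms of
its wealth $X^*$,
\begin{equation}\label{feedback}
\pi_t^*=-\pi_{2,t}(P_{2,t},\Lambda_{2,t})\big(X_t^*-\hat d\rho_t^{-1}\big).
\end{equation}

(ii) The efficient frontier is
\[
\Var(X_T^*)=\frac{P_{2,0}\rho_0^{-2}}{1-P_{2,0}\rho_0^{-2}}
\big(\E X_T^*-\rho_0x\big)^2 .
\]

(iii) Equation \eqref{log} has a unique solution $(\tilde Y,\tilde Z)$ with
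$\tilde Y$ bounded and $\tilde Z\in\BMO$. Let
$\hat v_t=\argmin_{v\in B_t}|S_tv-\tilde Z_t|^2$ and
$\hat\zeta=-2e^{-\tilde Y_0}(x-\hat d\rho_0^{-1})$, and define $N$ by
\[
dN_t=-N_t\big[r_tdt+\big(S_t\hat v_t+(I_n-S_t\sigma_t)\tilde Z_t\big)'dW_t\big],
\qquad N_0=1 .
\]
Then
\[
\pi_t^*=-\frac{\hat\zeta}2N_te^{\tilde Y_t}(\sigma_t\sigma_t')^{-1}
(\sigma_t\tilde Z_t-\hat v_t),\qquad X_T^*=\hat d-\frac{\hat\zeta}2N_T .
\]
\end{theorem}

\pf Theorem \ref{riccati} and \eqref{trans} give the unique solvability of both
equations, and show that $\hat v$ is the process in \eqref{defs}. Since
$P_{2,0}\rho_0^{-2}=M_0/Y_0=p<1$, the number $\hat d$ equals $\rho_0x+\gamma$,
as in Corollary \ref{sol}. That corollary gives (ii), the uniqueness of $\pi^*$,
and
\begin{equation}\label{last}
\pi_t^*=\gamma Y_t\rho_t^{-1}u_t=(\hat d\rho_t^{-1}-X_t^*)u_t .
\end{equation}
As $u=\pi_2(P_2,\Lambda_2)$, this proves (i).

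For (iii), \eqref{defs} gives $\tilde Z=\eta-\sigma'u$ and $\hat v=\sigma\eta$,
so that $S\hat v+(I_n-S\sigma)\tilde Z=\eta$. By \eqref{dyn}, therefore,
$N_t=\rho_tM_t/(\rho_0p)$. Also $\hat\zeta=2\rho_0p\gamma$ and
$e^{\tilde Y_t}=Y_t/(\rho_t^2M_t)$. Multiplying these three expressions, we get
\[
\frac{\hat\zeta}2N_te^{\tilde Y_t}=\gamma Y_t\rho_t^{-1}
=\hat d\rho_t^{-1}-X_t^* .
\]
At $t=T$ this is the formula for $X_T^*$. The formula for $\pi^*$ follows from
\eqref{last}, because $u=(\sigma\sigma')^{-1}(\hat v-\sigma\tilde Z)$ by
\eqref{ident}. \eof

\begin{remark}
The feedback rule \eqref{feedback} determines the wealth. Indeed, the difference
$\Delta$ of two solutions of \eqref{wealth} under this rule satisfies
$d\Delta=\Delta(\alpha\,dt-u'\sigma dW)$ and $\Delta_0=0$, with
$|\alpha|\le|r|+L|\sigma'u|$. Since $u$ has square integrable paths, $\Delta=0$.
\end{remark}

\begin{remark}
The variance-optimal martingale measure of \cite{JJS} is obtained as well.
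Consider all $D\in L^2$ with $\E D=1$ and $\E[DG_T(\pi)]\le0$ for every
$\pi\in\A$. By Theorem \ref{proj}, the strictly positive density
$D^*=\rho_0N_T=Y_T/p$ is one of them. Any such $D$ has $\E[DY_T]\ge1$, that is,
$\E[DD^*]\ge1/p=\|D^*\|^2$. Hence $\|D\|^2\ge\|D^*\|^2+\|D-D^*\|^2$, and $D^*$
is the unique one of least variance.
\end{remark}

\section{Concluding remarks}

The lack of convexity in the problem \eqref{MV} is dealt with by the single
inequality \eqref{key}. After that, the first order condition \eqref{foc} gives
the mean, the optimality and the variance of the efficient strategy, and its
pointwise form \eqref{slack} gives the Riccati equation and the dual formula.
The other Riccati equation of \cite{JJS} describes targets below the riskless
return $\rho_0x$. It does not occur in their main theorem, and we have not
treated it.

The argument has two clear limits. Formula \eqref{disc} needs a deterministic
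interest rate. The proofs of \eqref{key} and Lemma \ref{pos}(iii) need
continuous paths; with jumps the optimal gains can overshoot the target, as in
\cite{CS}. We make no claim about either extension.

\end{document}
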